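\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{CONVEX PARTITIONS THAT EQUALIZE THE OSCILLATIONS OF
PARAMETRIC OBJECTIVE FUNCTIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borsuk-Ulam's theorem has a consequence of ham-sandwich type in nonlinear
programming, due to Kawasaki. Given $n$ strictly convex bodies in $\R^n$ with
parametric objective functions, one cut gives each function the same oscillation
(maximum minus minimum) on the two sides, except that the cut may miss a body on
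which the function is constant. We remove both the strict convexity and the
exception. We then prove that the theorem extends to partitions into $k$ convex
cells if and only if $k$ is a prime power or the interiors of the bodies are well
separated. For $k=2$, convexity can be weakened to a sharp condition on local
maxima of linear functions.
\end{abstract}

\section{Introduction}

By Borsuk-Ulam's theorem \cite{Borsuk33}, a continuous mapping from the sphere $S^n$
to $\R^n$ identifies two antipodal points. Many theorems on fair division rest on
this fact, see Matou\v{s}ek \cite{Matousek}. Their prototype is the ham-sandwich
theorem, which is the case $k=2$ of the following result of Sober\'on \cite{Soberon12}
and Karasev, Hubard and Aronov \cite{KHA14}. For absolutely continuous probability
measures $\mu_1,\dots,\mu_n$ on $\R^n$ and any $k$, there is a partition of $\R^n$
into convex cells $C_1,\dots,C_k$ with
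\[
  \mu_i(C_1)=\cdots=\mu_i(C_k)\quad (i=1,\dots,n).
\]
When $k$ is a prime power, all the measures but one may be replaced by continuous
functions of the cells \cite{BZ14,KHA14}. Blagojevi\'c and Ziegler
\cite[Theorem 1.4]{BZ14} allowed these functions to depend on the whole partition,
and showed that $k$ must then be a prime power. Akopyan, Avvakumov and Karasev
\cite{AAK} equalized the area and one continuous function in the plane for every $k$.
In another direction, sets $X_1,\dots,X_n\subset\R^n$ are called
\textit{well separated} if any points $x_1\in X_1,\dots,x_n\in X_n$ are affinely
independent. B\'ar\'any, Hubard and Jer\'onimo \cite{BHJ08} proved that one
hyperplane cuts off any prescribed fractions of the volumes of well separated convex
bodies.

Kawasaki \cite{Kawasaki23} replaced all $n$ measures by optimal values. Let
$A_1,\dots,A_n\subset\R^n$ be strictly convex bodies, let $\bm u\in S^n$ parametrize
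the pairs of opposite half-spaces, and let $f_i(x,\bm u)$ be continuous with
$f_i(x,-\bm u)=-f_i(x,\bm u)$. His main theorem \cite[Theorem 3.1]{Kawasaki23}
gives a point $\bm u$ such that, for each $i$, either the oscillation
$\max f_i(\cdot,\bm u)-\min f_i(\cdot,\bm u)$ is the same on the two parts of $A_i$,
or one part is empty and $f_i(\cdot,\bm u)$ is constant on $A_i$. He excluded the
second alternative for non-singular bilinear forms, and dropped strict convexity
for the inner product.

The purpose of this paper is to find the exact range of validity of this theorem.
We take arbitrary convex bodies $A_1,\dots,A_n$, partitions $U$ of $\R^n$ into $k$
convex cells $C_j(U)$, and continuous functions $f_i(x,U)$ that do not depend, up to
sign, on the numbering of the cells. We look for a partition in which every cell
meets every body and
\begin{equation}\label{goal}
  \max_{x\in A_i\cap C_j(U)}f_i(x,U)-\min_{x\in A_i\cap C_j(U)}f_i(x,U)
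  \quad\mbox{is independent of $j$}\quad(i=1,\dots,n).
\end{equation}
Our main result, Theorem \ref{thm:main}, says that \textit{such a partition exists for
all $f_1,\dots,f_n$ if and only if $k$ is a prime power or the interiors of
$A_1,\dots,A_n$ are well separated}. The case $k=2$ is Kawasaki's theorem without
strict convexity and without the second alternative. The equipartition theorems
quoted above do not apply to (\ref{goal}): no measure is present, and the
oscillations are discontinuous in $U$.

In Section 2, we set up the problems and prove a closedness property that takes the
place of continuity. In Section 3, we prove the existence of the partitions, using
the Borsuk-Ulam type theorem of \cite{BZ14} and Brouwer's fixed point theorem.
In Section 4, we prove the converse, and obtain similar characterizations for
unequal proportions and for functions without symmetry. In Section 5, we return to
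$k=2$ and go beyond convex sets.

A \textit{convex body} is a compact convex set with non-empty interior. It is
\textit{strictly convex} if its boundary contains no segment. We write $\inte$,
$\ri$ and $\aff$ for the interior, the relative interior and the affine hull, and
$\mu$ for the Lebesgue measure.

\section{Programming Problems Parametrized by Partitions}

This section defines the parameter space and studies how the optimal values vary
on it.

For $\bm v=(v,v_{n+1})\in\R^n\times\R$, put
\[
  h_{\bm v}(x):=\langle v,x\rangle-v_{n+1},\quad
  H^+_{\bm v}:=\{x\mid h_{\bm v}(x)\ge 0\},\quad
  H^-_{\bm v}:=\{x\mid h_{\bm v}(x)\le 0\}.
\]
Fix $k\ge 2$. Consider families $U=(\bm u_{jl})$ of points of $S^n$, indexed by
distinct $j,l\in\{1,\dots,k\}$, with $\bm u_{lj}=-\bm u_{jl}$. The \textit{cells} of
$U$ are
\[
  C_j(U):=\bigcap_{l\ne j}H^+_{\bm u_{jl}}\quad(j=1,\dots,k).
\]
We call $U$ a \textit{partition} if its cells cover $\R^n$, and denote the set of
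partitions by $P_k$. See Le\'on and Ziegler \cite{LZ18} for such descriptions of
partitions by hyperplanes. Note that $\inte C_j(U)$ is given by the strict
inequalities $h_{\bm u_{jl}}>0$ $(l\ne j)$, and that two cells overlap only within a
hyperplane.

The set $P_k$ is compact. Indeed, if $U^m\in P_k$ and $U^m\to U$, then each $x$
belongs to some $C_j(U^m)$ for infinitely many $m$, and hence to $C_j(U)$. Every
covering of $\R^n$ by $k$ closed convex sets with non-empty disjoint interiors comes
from a point of $P_k$, obtained by separating each pair of sets. For $k=2$ we have
$P_2=S^n$, and the cells of $\bm u=\bm u_{12}$ are $H^+_{\bm u}$ and $H^-_{\bm u}$.

A permutation $\sigma$ renumbers a partition by
$U^\sigma:=(\bm u_{\sigma(j)\sigma(l)})$, so that $C_j(U^\sigma)=C_{\sigma(j)}(U)$.
It renumbers a $k$-tuple by $y^\sigma:=(y_{\sigma(1)},\dots,y_{\sigma(k)})$.
A mapping is \textit{equivariant} if it commutes with all renumberings.

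Let $F(\R^d,k)$ be the set of $k$-tuples of distinct points of $\R^d$. As in
\cite{Karasev10,KHA14}, a point $V=(\bm v_1,\dots,\bm v_k)\in F(\R^{n+1},k)$ gives a
partition $U(V)$, namely
\begin{equation}\label{regular}
  \bm u_{jl}=\frac{\bm v_j-\bm v_l}{\|\bm v_j-\bm v_l\|},\qquad
  C_j(U(V))=\{x\mid h_{\bm v_j}(x)=\max_l h_{\bm v_l}(x)\}.
\end{equation}
Such partitions are called \textit{regular}. The mapping $V\mapsto U(V)$ is continuous
and equivariant.

Let $A\subset\R^n$ be a non-empty compact set. An \textit{objective function} on $A$
is a continuous function $f:A\times P_k\to\R$. It is \textit{symmetric} if, for any
$U$ and $\sigma$, the function $f(\cdot,U^\sigma)$ equals $f(\cdot,U)$ or
$-f(\cdot,U)$. For $k=2$ this includes the \textit{antipodal} functions of
\cite{Kawasaki23}, which satisfy $f(x,-\bm u)=-f(x,\bm u)$. Let $\K(A)$ be the space
of non-empty compact subsets of $A$, which is compact in the Hausdorff metric.
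The \textit{oscillation} of $f$ on $D\in\K(A)$ is
\begin{equation}\label{osc}
  \Phi(D,U)=\max_{x\in D}f(x,U)-\min_{x\in D}f(x,U).
\end{equation}

Our existence proofs use only two properties of (\ref{osc}). We call
$\Phi:\K(A)\times P_k\to[0,\infty)$ a \textit{size function} on $A$ if it is
continuous and $D\subset D'$ implies $\Phi(D,U)\le\Phi(D',U)$. It is
\textit{symmetric} if $\Phi(D,U^\sigma)=\Phi(D,U)$ always holds. Since $f$ is
uniformly continuous, (\ref{osc}) is a size function, and it is symmetric when $f$
is. Other examples are the diameter, the minimal width and the intrinsic volumes of
the convex hull of $D$.

Given a size function $\Phi$ on $A$, we set $\Phi(\emptyset,U):=-1$ and
\[
  \psi_j(A',U):=\Phi(A'\cap C_j(U),U)\quad(A'\in\K(A),\ U\in P_k).
\]
We refer to $A'\cap C_j(U)$ as the $j$-th \textit{piece} of $A'$.

\begin{example}\label{ex:jump}
Let $A$ be the unit disc in $\R^2$ and $f(x,U)=x_1$. Take the regular partition
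given by the affine functions $-x_2$, $t$ and $x_2$, where $t$ is a constant. The
second piece is $\{x\in A\mid |x_2|\le t\}$. It has oscillation $2$ for all $t\ge0$,
and it is empty for $t<0$. Thus, for $k\ge3$, a large piece can disappear at once
even from a strictly convex body.
\end{example}

\begin{lemma}\label{lem:semi}
Let $\Phi$ be a size function on a non-empty compact set $A$. Let $A^m\to A$ in
$\K(A)$ and $U^m\to U$ in $P_k$. Then the following hold for each $j$.
\begin{enumerate}
\item[(1)] $\limsup_{m\to\infty}\psi_j(A^m,U^m)\le\psi_j(A,U)$.
\item[(2)] If $A\cap\inte C_j(U)$ is non-empty and dense in $A\cap C_j(U)$, then
$\psi_j(A^m,U^m)\to\psi_j(A,U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $D^m:=A^m\cap C_j(U^m)$ and $D:=A\cap C_j(U)$. Passing to the limit in the
inequalities that define $C_j(U^m)$, we see that every limit in $\K(A)$ of a
subsequence of $D^m$ is contained in $D$.

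(1) Take a subsequence along which $\psi_j(A^m,U^m)$ tends to the upper limit. If
infinitely many of its sets $D^m$ are empty, the upper limit is $-1$. Otherwise we
may assume that $D^m\to D'\subset D$, and the upper limit is
$\Phi(D',U)\le\Phi(D,U)$.

(2) Any $x\in A\cap\inte C_j(U)$ is a limit of points $x^m\in A^m$. As the defining
inequalities are strict at $x$, we have $x^m\in D^m$ for large $m$. Hence $D^m$ is
eventually non-empty, and every limit of a subsequence contains
$A\cap\inte C_j(U)$ and so equals $D$. Therefore $D^m\to D$, and the continuity of
$\Phi$ gives the conclusion.
\end{proof}

Let $\alpha=(\alpha_1,\dots,\alpha_k)$ be positive \textit{weights}. An index $j$ is
\textit{maximal for $(A',U)$} if
\[
  \psi_j(A',U)/\alpha_j=\max_l\ \psi_l(A',U)/\alpha_l .
\]
The right-hand side is non-negative, so a maximal index has a non-empty piece.
An index $j$ is \textit{solid for $(A,U)$} if $A\cap\inte C_j(U)\ne\emptyset$.
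If $A$ is convex, a solid index satisfies the assumption of Lemma \ref{lem:semi} (2),
because any point of the piece can be joined by a segment to a point of
$A\cap\inte C_j(U)$. The next lemma shows that, in a regular partition, the other
indices are dominated by solid ones.

\begin{lemma}\label{lem:dominate}
Let $\Phi$ be a size function on a convex body $A$, and let $U$ be a regular
partition.
\begin{enumerate}
\item[(1)] If $C_l(U)$ contains a point of $\ri(A\cap C_j(U))$, then it contains
$A\cap C_j(U)$.
\item[(2)] If the weights are equal, then some solid index is maximal for $(A,U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=U(V)$ and $D:=A\cap C_j(U)$.

(1) By (\ref{regular}), the affine function $h_{\bm v_j}-h_{\bm v_l}$ is non-negative
on the convex set $D$ and vanishes at a point of $\ri D$. Hence it vanishes on $D$,
which gives $D\subset C_l(U)$.

(2) The pieces with solid indices are closed, and they cover all points of $A$
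outside finitely many hyperplanes. Since $A$ is a convex body, they cover $A$.
Let $j$ be maximal, take $x\in\ri D$, and take a solid $l$ with $x\in C_l(U)$.
By (1) and monotonicity, $\psi_l(A,U)\ge\psi_j(A,U)$. So $l$ is maximal.
\end{proof}

\begin{theorem}\label{thm:closed}
Let $\Phi$ be a size function on a convex body $A$, and let $A^m\to A$ in $\K(A)$ and
$U^m\to U$ in $P_k$. Assume that some solid index is maximal for $(A,U)$. If $j$ is
maximal for every $(A^m,U^m)$, then $j$ is maximal for $(A,U)$.
\end{theorem}
\begin{proof}
Let $l$ be solid and maximal for $(A,U)$. By Lemma \ref{lem:semi},
\[
  \frac{\psi_j(A,U)}{\alpha_j}
  \ge\limsup_{m\to\infty}\frac{\psi_j(A^m,U^m)}{\alpha_j}
  \ge\lim_{m\to\infty}\frac{\psi_l(A^m,U^m)}{\alpha_l}
  =\frac{\psi_l(A,U)}{\alpha_l}. \qedhere
\]
\end{proof}

\section{Existence of Balanced Partitions}

In this section, $A_1,\dots,A_n\subset\R^n$ are convex bodies and $\Phi_i$ is a size
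function on $A_i$. We say that $U\in P_k$ is \textit{$\alpha$-balanced} if all the
pieces $A_i\cap C_j(U)$ are non-empty and
\begin{equation}\label{balanced}
  \frac{\Phi_i(A_i\cap C_1(U),U)}{\alpha_1}=\cdots=
  \frac{\Phi_i(A_i\cap C_k(U),U)}{\alpha_k}\quad(i=1,\dots,n).
\end{equation}
Equivalently, every index is maximal for $(A_i,U)$ with respect to $\Phi_i$, for
every $i$. When the weights are equal, we just say \textit{balanced}. For
oscillations this is the requirement (\ref{goal}).

Instead of the discontinuous values in (\ref{balanced}), we work with the distances
to the closed sets on which a given index is maximal. Coverings of this kind are
customary in envy-free division, see e.g.\ Sober\'on and Yu \cite{SY23}.

Put $W_k:=\{y\in\R^k\mid y_1+\cdots+y_k=0\}$, and let permutations act on the product
$W_k^{d-1}$ by renumbering the coordinates in each factor. We quote the following
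result. For $k=2$ it amounts to Borsuk-Ulam's theorem.

\begin{lemma}[Blagojevi\'c and Ziegler {\cite[Theorem 1.2]{BZ14}}]\label{lem:BZ}
Let $d,k\ge2$. A continuous equivariant mapping from $F(\R^d,k)$ to the unit sphere
of $W_k^{d-1}$ exists if and only if $k$ is not a prime power.
\end{lemma}

\begin{theorem}\label{thm:prime}
If $k$ is a prime power and $\Phi_1,\dots,\Phi_n$ are symmetric, then there exists a
balanced regular partition.
\end{theorem}
\begin{proof}
Write $F:=F(\R^{n+1},k)$, take equal weights, and put
\[
  Z_{ij}:=\{V\in F\mid j\mbox{ is maximal for }(A_i,U(V))\}.
\]
By Lemma \ref{lem:dominate} (2) and Theorem \ref{thm:closed}, $Z_{ij}$ is closed in
$F$. For each $i$, the sets $Z_{i1},\dots,Z_{ik}$ cover $F$. By the symmetry of
$\Phi_i$, we have $V^\sigma\in Z_{ij}$ if and only if $V\in Z_{i\sigma(j)}$. In
particular no $Z_{ij}$ is empty. The Euclidean distances
$g_{ij}(V):=\dist(V,Z_{ij})$ are continuous on $F$, vanish exactly on $Z_{ij}$, and
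satisfy $g_{ij}(V^\sigma)=g_{i\sigma(j)}(V)$. Hence
\[
  V\mapsto\Bigl(g_{ij}(V)-\frac1k\sum_{l=1}^kg_{il}(V)\Bigr)_{i,j}
\]
is a continuous equivariant mapping $F\to W_k^n$. It has a zero $V$, since otherwise
its normalization would contradict Lemma \ref{lem:BZ} with $d=n+1$. For each $i$,
the numbers $g_{i1}(V),\dots,g_{ik}(V)$ are equal, and one of them is $0$. So $V$
belongs to every $Z_{ij}$, and $U(V)$ is balanced.
\end{proof}

The number of bodies cannot be raised to $n+1$. A hyperplane separating two cells
would have to meet all the bodies, which is impossible for small balls around the
vertices of an $n$-simplex. Our definition also allows cells of lower dimension.
For $k\ge3$ they cannot be avoided.

\begin{example}\label{ex:thin}
Let $n=2$, and let $A_1=A_2$ be a disc. Take functions
$f_i(x)=\max\{0,1-\|x-p_i\|/r\}$ with disjoint supports inside the disc, and consider
a partition that is balanced for their oscillations. The common oscillation of $f_i$
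is positive, because $f_i$ takes infinitely many values. So each piece meets both
supports, and thus contains a zero of each $f_i$. The oscillation of $f_i$ on a piece
is then its maximum, and the common value is $1$. Hence every cell contains $p_1$ and
$p_2$. Any two cells lie on opposite sides of the line $p_1p_2$, so at most two cells
have interior points.
\end{example}

To treat arbitrary $k$, we use a smaller family of partitions. Given
$\bm w_1,\dots,\bm w_{k-1}\in\R^{n+1}$ whose parts $w_j\in\R^n$ are unit vectors, put
\begin{equation}\label{chain}
  \bm v_1:=\bm 0,\quad \bm v_{j+1}:=\bm v_j+3^{-j}\bm w_j\quad(j=1,\dots,k-1).
\end{equation}
Then
\begin{equation}\label{chain2}
  \langle w_l,v_r-v_l\rangle\ge3^{-l}-\sum_{s=l+1}^{\infty}3^{-s}>0
  \quad(1\le l<r\le k).
\end{equation}
So the points $\bm v_j$ are distinct. They define a regular partition, which depends
continuously on $\bm w_1,\dots,\bm w_{k-1}$. We call it a \textit{chain partition}.
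We consider two cases.
\begin{enumerate}
\item[(a)] The weights are equal.
\item[(b)] $\alpha_1\le\cdots\le\alpha_k$, each $A_i$ is strictly convex, and each
$\Phi_i$ vanishes on singletons.
\end{enumerate}

\begin{lemma}\label{lem:chain}
Assume (a) or (b), and let $U$ be a chain partition. Then, for each $i$, some solid
index is maximal for $(A_i,U)$.
\end{lemma}
\begin{proof}
Case (a) is Lemma \ref{lem:dominate} (2). In case (b), let $j$ be maximal and
$D:=A_i\cap C_j(U)$. If $\Phi_i(D,U)=0$, then every index with a non-empty piece is
maximal, and we may take any solid index.

Otherwise $D$ is not a singleton. Take $x\in\ri D$. It is the midpoint of two distinct
points of $A_i$, so $x\in\inte A_i$ by strict convexity. Let $l$ be the least index
with $x\in C_l(U)$. Then $\alpha_l\le\alpha_j$, and $D\subset C_l(U)$ by Lemma
\ref{lem:dominate} (1). Hence $l$ is maximal. We have $h_{\bm v_l}(x)>h_{\bm v_r}(x)$
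for $r<l$, and $h_{\bm v_l}(x)\ge h_{\bm v_r}(x)$ for $r>l$. If $l=k$, then
$x\in\inte C_l(U)$. If $l<k$, then (\ref{chain2}) shows that all these inequalities
are strict at $x-tw_l\in A_i$ for small $t>0$. Therefore $l$ is solid.
\end{proof}

The use of Brouwer's fixed point theorem on a product of well separated bodies goes
back to \cite{BHJ08}, where a single hyperplane divides measures. We apply it to
$k-1$ hyperplanes joined by (\ref{chain}).

\begin{theorem}\label{thm:separated}
Assume that $\inte A_1,\dots,\inte A_n$ are well separated and that (a) or (b) holds.
Then there exists an $\alpha$-balanced chain partition. Here $k\ge2$ is arbitrary,
and the $\Phi_i$ need not be symmetric.
\end{theorem}
\begin{proof}
(i) Suppose first that the bodies $A_i$ themselves are well separated. For
$a=(a_1,\dots,a_n)\in X:=A_1\times\cdots\times A_n$, let $\nu(a)$ be the unit normal
of the hyperplane $\aff\{a_1,\dots,a_n\}$ with
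$\det(a_2-a_1,\dots,a_n-a_1,\nu(a))>0$. It is continuous in $a$. To
$\xi=(a^1,\dots,a^{k-1})\in X^{k-1}$ we assign the chain partition $U_\xi$ given by
$\bm w_j:=(\nu(a^j),\langle\nu(a^j),a^j_1\rangle)$. Then, for every $i$,
\begin{equation}\label{diff}
  h_{\bm v_{j+1}}(x)-h_{\bm v_j}(x)=3^{-j}\langle\nu(a^j),x-a^j_i\rangle .
\end{equation}

Let $Z_{ij}$ be the set of $\xi$ such that $j$ is maximal for $(A_i,U_\xi)$. It is
closed by Lemma \ref{lem:chain} and Theorem \ref{thm:closed}. Put
$g_{ij}(\xi):=\dist(\xi,Z_{ij})$, or $g_{ij}:=1$ if $Z_{ij}$ is empty. Let $\Pi_i$ be
the nearest point mapping onto $A_i$. The formula
\[
  a^j_i\ \mapsto\ \Pi_i\bigl(a^j_i+(g_{ij}(\xi)-g_{i,j+1}(\xi))\,\nu(a^j)\bigr)
  \quad(1\le i\le n,\ 1\le j\le k-1)
\]
defines a continuous mapping of the compact convex set $X^{k-1}$ to itself. Let $\xi$
be a fixed point. The characterization of nearest points and (\ref{diff}) give
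\begin{equation}\label{VI}
  \bigl(g_{ij}(\xi)-g_{i,j+1}(\xi)\bigr)
  \bigl(h_{\bm v_{j+1}}(x)-h_{\bm v_j}(x)\bigr)\le0\quad(x\in A_i).
\end{equation}

Fix $i$, and suppose that not all indices are maximal for $(A_i,U_\xi)$. Since some
index is maximal, there are $p,q$ with $|p-q|=1$ such that $q$ is maximal and $p$ is
not. Then $g_{ip}(\xi)>0=g_{iq}(\xi)$. Whether $p<q$ or $q<p$, (\ref{VI}) yields
$h_{\bm v_q}\le h_{\bm v_p}$ on $A_i$. So the non-empty piece $A_i\cap C_q(U_\xi)$ is
contained in $C_p(U_\xi)$, and it lies in the supporting hyperplane
$\{h_{\bm v_p}=h_{\bm v_q}\}$ of $A_i$. In case (a), $p$ is maximal by monotonicity.
In case (b), the $q$-th piece is a singleton, so the maximal ratio is $0$. Then $p$
is maximal because its piece is non-empty. Either way we have a contradiction.
Therefore $U_\xi$ is $\alpha$-balanced.

(ii) In general, let $A_i^m\subset\inte A_i$ $(m\ge2)$ be the image of $A_i$ under the
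homothety of ratio $1-1/m$ about a fixed interior point. These convex bodies are well
separated, and they are strictly convex in case (b). By (i), there is a chain
partition $U^m$ such that every index is maximal for every $(A_i^m,U^m)$. The vectors
$\bm w_j$ that define $U^m$ are bounded, because their hyperplanes meet $A_1$. So a
subsequence of $U^m$ converges to a chain partition $U$. By Lemma \ref{lem:chain} and
Theorem \ref{thm:closed}, every index is maximal for every $(A_i,U)$.
\end{proof}

\section{Necessity of the Assumptions}

In this section, each $\Phi_i$ is the oscillation of an objective function $f_i$ on
$A_i$. We show that Theorems \ref{thm:prime} and \ref{thm:separated} exhaust the
cases in which a balanced partition must exist. The counterexamples exclude all
partitions in $P_k$, not only the regular ones.

We begin with a rigidity property. Let $B\subset\R^n$ be the closed ball of radius
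$\rho>0$ about the origin, and put
\[
  \beta_j(a,U):=\frac{\mu((a+B)\cap C_j(U))}{\mu(B)},\qquad
  E(U):=\{a\in\R^n\mid\beta_j(a,U)=1/k\ \ (j=1,\dots,k)\}.
\]
We have $\sum_j\beta_j(a,U)=1$. If $U^m\to U$, then the indicator function of
$C_j(U^m)$ converges to that of $C_j(U)$ outside finitely many hyperplanes. So
$\beta_j(a,U)$ is continuous in $U$.

\begin{lemma}\label{lem:rigid}
Let $U\in P_k$ and $E(U)\ne\emptyset$.
\begin{enumerate}
\item[(1)] $E(U)$ is an affine subspace.
\item[(2)] Every $h_{\bm u_{jl}}$ is constant on $E(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $K_j(a):=(a+B)\cap C_j(U)$ and $\gamma_j(a):=\beta_j(a,U)^{1/n}$. For
$0<t<1$, convexity gives $K_j((1-t)a+tb)\supset(1-t)K_j(a)+tK_j(b)$. The
Brunn-Minkowski inequality \cite{Schneider} states that
$\mu(K+K')^{1/n}\ge\mu(K)^{1/n}+\mu(K')^{1/n}$ for non-empty compact convex sets.
Hence
\begin{equation}\label{BM}
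  \gamma_j((1-t)a+tb)\ge(1-t)\gamma_j(a)+t\gamma_j(b)
  \quad\mbox{if }\gamma_j(a),\gamma_j(b)>0 .
\end{equation}
Let $a,b\in E(U)$ be distinct, and let $c$ be a third point of their line. If $c$ lies
between them, then (\ref{BM}) gives $\beta_j(c,U)\ge1/k$ for all $j$. Otherwise we
may assume that $b$ lies between $a$ and $c$. Then $\beta_j(c,U)\le1/k$ for all $j$,
because $\beta_j(c,U)>1/k$ would give $\beta_j(b,U)>1/k$ by (\ref{BM}). Since the
numbers $\beta_j(c,U)$ sum to $1$, we get $c\in E(U)$ in both cases.

(2) Every $a\in E(U)$ is within distance $\rho$ of $C_j(U)$, so
$h_{\bm u_{jl}}(a)\ge-\rho$. An affine function that is bounded below on an affine
subspace is constant there.
\end{proof}

Next we realize prescribed numbers as oscillations.

\begin{lemma}\label{lem:realize}
Let $A$ be a convex body. Let $c=(c_1,\dots,c_k):P_k\to[0,\infty)^k$ be continuous,
with $c_j(U)=0$ whenever $j$ is not solid for $(A,U)$. Then there is an objective
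function $f$ on $A$ with the following properties.
\begin{enumerate}
\item[(1)] If all the cells of $U$ meet $A$, then the oscillation of $f(\cdot,U)$ on
$A\cap C_j(U)$ is $c_j(U)$ for every $j$.
\item[(2)] If $c$ is equivariant, then $f$ is symmetric.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d_j(x,U):=\max\{0,\min_{l\ne j}h_{\bm u_{jl}}(x)\}$ and
$M_j(U):=\max_{x\in A}d_j(x,U)$. Both are continuous, and $M_j(U)>0$ exactly when $j$
is solid. Define
\[
  f(x,U):=\sum_{j=1}^k c_j(U)\frac{d_j(x,U)}{M_j(U)}\quad(x\in A),
\]
where a term with $M_j(U)=0$ is read as $0$. The $j$-th term lies between $0$ and
$c_j(U)$, so it is continuous also where $M_j(U)=0$. If $c$ is equivariant, then
renumbering $U$ only permutes the terms. This proves (2).

On $C_j(U)$ all terms but the $j$-th vanish. So $f(\cdot,U)$ is non-negative on the
$j$-th piece and has maximum $c_j(U)$ there. If all the pieces are non-empty, then the
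$j$-th piece meets another one, because the pieces are closed and $A$ is connected.
At a common point $d_j$ vanishes. Hence the minimum is $0$, which proves (1).
\end{proof}

In part (1) of the next theorem, the passage from a partition to the barycenters of
its cells is borrowed from \cite{BZ14}. Lemma \ref{lem:rigid} allows us to project
these barycenters to a plane, so that one body suffices to carry the obstruction.

\begin{theorem}\label{thm:negative}
Let $A_1,\dots,A_n\subset\R^n$ be convex bodies whose interiors are not well
separated, and let $k\ge2$.
\begin{enumerate}
\item[(1)] If $k$ is not a prime power, then there are symmetric objective functions
with no balanced partition.
\item[(2)] There are objective functions, not required to be symmetric, with no
balanced partition.
\item[(3)] If the weights are not all equal, then there are symmetric objective
functions with no $\alpha$-balanced partition.
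\end{enumerate}
\end{theorem}
\begin{proof}
Take affinely dependent points $a_i\in\inte A_i$. Then $n\ge2$, and after renumbering
the bodies we have $a_n\in\aff\{a_1,\dots,a_{n-1}\}$. Choose an affine basis of this
subspace among $a_1,\dots,a_{n-1}$, keep it fixed, and move the rest of these $n-1$
points slightly. In this way we may assume that
\[
  L:=\aff\{a_1,\dots,a_{n-1}\}\ \mbox{ has dimension $n-2$ and contains $a_n$}.
\]
Choose $\rho$ so that $a_i+B\subset A_i$ for all $i$. The set
\[
  Z:=\{U\in P_k\mid a_1,\dots,a_{n-1}\in E(U)\}
\]
is closed and invariant under renumbering. By Lemma \ref{lem:rigid} (1),
\begin{equation}\label{LinE}
  a_n\in L\subset E(U)\quad(U\in Z).
\end{equation}
In each part we specify continuous functions $c_{i1},\dots,c_{ik}$, and obtain $f_i$
from Lemma \ref{lem:realize}. The lemma applies because $c_{ij}(U)$ will vanish
whenever $\beta_j(a_i,U)$ does, and $\beta_j(a_i,U)>0$ implies that $j$ is solid for
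$(A_i,U)$.

(1) Let $\pi:\R^n\to\R^2$ be a linear mapping with kernel $L-a_1$. For $U\in Z$, let
$b_j(U)$ be the barycenter of $(a_1+B)\cap C_j(U)$. This set has measure $\mu(B)/k$.
So $b_j$ is continuous on $Z$ by dominated convergence, and
\[
  h_{\bm u_{jl}}(b_j(U))>0>h_{\bm u_{jl}}(b_l(U))\quad(j\ne l).
\]
By (\ref{LinE}) and Lemma \ref{lem:rigid} (2), $h_{\bm u_{jl}}$ is constant on $L$,
and hence on every fiber of $\pi$. Therefore the points $\pi(b_j(U))$ are distinct.
They define a continuous equivariant mapping $Z\to F(\R^2,k)$. Composing it with the
mapping of Lemma \ref{lem:BZ} for $d=2$, we get a continuous equivariant mapping $g$
from $Z$ to the unit sphere of $W_k$. In particular, the coordinates of $g(U)$ are
not all equal for any $U\in Z$.

By Tietze's theorem, $g$ has a continuous extension $\tilde g:P_k\to[-1,1]^k$.
The average
\[
  g_j(U):=\frac1{k!}\sum_\sigma\tilde g_{\sigma^{-1}(j)}(U^\sigma)
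\]
is an equivariant extension with values in $[-1,1]^k$. Now put
\[
  c_{ij}(U):=\beta_j(a_i,U)\quad(i<n),\qquad
  c_{nj}(U):=(2+g_j(U))\,\beta_j(a_n,U).
\]
The resulting $f_i$ are symmetric. Suppose that $U$ is balanced. The conditions for
$i<n$ say that $U\in Z$. Then $\beta_j(a_n,U)=1/k$ by (\ref{LinE}), and the condition
for $i=n$ gives $g_1(U)=\cdots=g_k(U)$. This is impossible on $Z$.

(2) Put $c_{ij}(U):=\beta_j(a_i,U)$ for $i<n$, and $c_{nj}(U):=j\,\beta_j(a_n,U)$.
A balanced $U$ would again belong to $Z$. Then $c_{nj}(U)=j/k$ depends on $j$,
a contradiction.

(3) We may assume that $\sum_j\alpha_j=1$. For a positive integer $m$, put
$c_{ij}(U):=\beta_j(a_i,U)^m$ for $i<n$, and $c_{nj}(U):=\beta_j(a_n,U)$. The
resulting $f_i$ are symmetric. Suppose that, for every $m$, they admit an
$\alpha$-balanced partition $U^m$. Then
\[
  \beta_j(a_i,U^m)=\frac{\alpha_j^{1/m}}{\sum_l\alpha_l^{1/m}}\quad(i<n),\qquad
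  \beta_j(a_n,U^m)=\alpha_j .
\]
Any accumulation point $U$ of $U^m$ in the compact set $P_k$ belongs to $Z$ and
satisfies $\beta_j(a_n,U)=\alpha_j$. By (\ref{LinE}), all $\alpha_j$ equal $1/k$,
contrary to the assumption. So some $m$ gives the required functions.
\end{proof}

Combining this with Section 3, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_n\subset\R^n$ be convex bodies, and let $k\ge2$.
\begin{enumerate}
\item[(1)] A balanced partition into $k$ cells exists for all symmetric objective
functions $f_1,\dots,f_n$ if and only if $k$ is a prime power or
$\inte A_1,\dots,\inte A_n$ are well separated.
\item[(2)] A balanced partition exists for all objective functions, symmetric or not,
if and only if the interiors are well separated.
\item[(3)] Let the bodies be strictly convex and the weights not all equal. Then an
$\alpha$-balanced partition exists for all symmetric objective functions if and only
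if the interiors are well separated.
\end{enumerate}
Whenever the condition in (1), (2) or (3) holds, the partition can be taken regular.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{thm:negative}. Sufficiency follows from Theorems
\ref{thm:prime} and \ref{thm:separated}. In (3), symmetry allows us to renumber the
cells so that $\alpha_1\le\cdots\le\alpha_k$. Oscillations vanish on singletons, so
case (b) applies.
\end{proof}

\section{Special case of $k=2$}

For a single hyperplane, neither convexity nor interior points are needed. Consider
the following condition on a non-empty compact set $A\subset\R^n$.
\begin{enumerate}
\item[(L)] For every $v\in\R^n$, each local maximizer of $\langle v,\cdot\rangle$ on
$A$, strict or not, is a global maximizer.
\end{enumerate}
Compact convex sets of any dimension satisfy (L). For $n\ge2$, so do spheres and
spherical shells. The connection between conditions of this type and the lower
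semi-continuity of level sets is due to Zang and Avriel \cite{ZA75}.

\begin{theorem}\label{thm:two}
Let $A_1,\dots,A_n\subset\R^n$ be non-empty compact sets satisfying (L). Let $k=2$,
and let $\Phi_i$ be a symmetric size function on $A_i$, for instance the oscillation
of an antipodal objective function. Then there exists $\bm u\in S^n$ such that,
for $i=1,\dots,n$,
\begin{equation}\label{two}
  A_i\cap H^+_{\bm u}\ne\emptyset,\quad A_i\cap H^-_{\bm u}\ne\emptyset,\quad
  \Phi_i(A_i\cap H^+_{\bm u},\bm u)=\Phi_i(A_i\cap H^-_{\bm u},\bm u).
\end{equation}
\end{theorem}
\begin{proof}
Put $\varphi_i(\bm u):=\Phi_i(A_i\cap H^+_{\bm u},\bm u)$. By symmetry,
$\varphi_i(-\bm u)=\Phi_i(A_i\cap H^-_{\bm u},\bm u)$. We claim that
\[
  G_i:=\{\bm u\in S^n\mid\varphi_i(\bm u)>\varphi_i(-\bm u)\}
\]
is open. Let $\bm u\in G_i$. By monotonicity, $A_i$ is not contained in
$H^-_{\bm u}$, so $h_{\bm u}$ is positive somewhere on $A_i$. By (L), no point of
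$A_i$ with $h_{\bm u}=0$ is a local maximizer of $h_{\bm u}$ on $A_i$. Hence
$A_i\cap\inte H^+_{\bm u}$ is non-empty and dense in $A_i\cap H^+_{\bm u}$. By Lemma
\ref{lem:semi}, $\varphi_i$ is continuous at $\bm u$ and upper semi-continuous at
$-\bm u$. This proves the claim.

The set $G_i$ contains no antipodal pair. Apply Borsuk-Ulam's theorem to the
functions $g_i(\bm u):=\dist(\bm u,S^n\setminus G_i)$. We obtain $\bm u$ with
$g_i(\bm u)=g_i(-\bm u)$ for all $i$. One of these two numbers is $0$, so both are.
As $G_i$ is open, neither $\bm u$ nor $-\bm u$ belongs to it. Thus
$\varphi_i(\bm u)=\varphi_i(-\bm u)$. At least one of the two pieces is non-empty, so
the common value is non-negative and both pieces are non-empty.
\end{proof}

Condition (L) is sharp: apart from two-point sets, no set that violates it can be
admitted in Theorem \ref{thm:two}.

\begin{theorem}\label{thm:sharp}
Let $A_1\subset\R^n$ be a compact set with at least three points that does not
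satisfy (L). Then there are balls $A_2,\dots,A_n$ and antipodal objective functions
$f_1,\dots,f_n$ such that no $\bm u\in S^n$ satisfies (\ref{two}) for all their
oscillations.
\end{theorem}
\begin{proof}
We first find $v\in\R^n$ and distinct points $a,b,c\in A_1$ such that $a$ is a local
maximizer of $\langle v,\cdot\rangle$ on $A_1$ and
\[
  \langle v,c\rangle\le\langle v,a\rangle<\langle v,b\rangle .
\]
The failure of (L) provides $v$, $a$ and $b$. If there is no $c$, then $a$ is the
unique minimizer of $\langle v,\cdot\rangle$ as well as a local maximizer, so it is
isolated in $A_1$. In that case, let $a'$ minimize $\langle v,\cdot\rangle$ on the
compact set $A_1\setminus\{a\}$. We replace $(v,a,b)$ by $(-v,a',a)$, and take any
third point as $c$.

Put $h(x):=\langle v,x-a\rangle$. Since $h\le0$ on a neighborhood of $a$ in $A_1$,
a difference of two bump functions centered at $a$ and $b$ gives a continuous
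$\phi:A_1\to[-1,2]$ with
\[
  \phi(a)=2,\quad\phi(b)=-1,\quad\phi(c)=0,\quad
  \phi\ge0\mbox{ where }h\le0,\quad\phi\le0\mbox{ where }h>0 .
\]
If $n=1$, put $g:=1$. If $n\ge2$, take a non-zero $e$ orthogonal to $v$, and put
$g(x):=\langle e,x\rangle+R$ with $R$ so large that $g>0$ on $A_1$. In the latter
case, let $a_2,\dots,a_n$ be an affine basis of $\{x\mid h(x)=g(x)=0\}$. For $i\ge2$,
let $A_i$ be the unit ball about $a_i$ and $f_i(x,\bm u):=\langle u,x\rangle$.
Since $h$ and $g$ are linearly independent, there is a linear form $\Lambda$ on
$\R^{n+1}$ with $\Lambda(\bm u)=\lambda$ whenever $h_{\bm u}=\lambda h+\lambda'g$.
Put $f_1(x,\bm u):=\Lambda(\bm u)\phi(x)$. All the $f_i$ are antipodal.

Suppose that $\bm u$ satisfies (\ref{two}) for all $i$. For $i\ge2$, the two
oscillations are $\|u\|\pm h_{\bm u}(a_i)$, so $h_{\bm u}(a_i)=0$. It follows that
$h_{\bm u}=\lambda h+\lambda'g$ for some $\lambda,\lambda'$. For $n=1$ this holds
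automatically. Both half-spaces meet $A_1$, on which $g>0$, so $\lambda\ne0$. Hence,
with $t:=-\lambda'/\lambda$, the two pieces of $A_1$ are
\[
  D^+:=\{x\in A_1\mid h(x)\ge tg(x)\},\quad D^-:=\{x\in A_1\mid h(x)\le tg(x)\},
\]
and $\phi$ has the same oscillation on them.

(i) When $t\le0$, the set $D^+$ contains $a$ and $b$, while $0\le\phi\le2$ on $D^-$.
The oscillation is $3$ on $D^+$ and at most $2$ on $D^-$.

(ii) When $t>0$, the set $D^-$ contains $a$ and $c$, while $-1\le\phi\le0$ on $D^+$.
The oscillation is at least $2$ on $D^-$ and at most $1$ on $D^+$.

Both cases are contradictory.
\end{proof}

Like the objective functions of \cite{Kawasaki23}, those in Theorem
\ref{thm:negative} depend on the parameter. We do not know whether functions of $x$
alone always admit a balanced partition when $k$ is not a prime power. Since Theorem
\ref{thm:two} applies to convex sets of any dimension, we can at least balance them
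within a factor of $2$.

\begin{theorem}\label{thm:factor2}
Let $A_1,\dots,A_n\subset\R^n$ be convex bodies, and let $f_i:A_i\to\R$ be continuous.
Let $k\ge2$, and let $q$ be the largest prime power not exceeding $k$. Then there are
$U\in P_k$ and $t_1,\dots,t_n\ge0$ such that every $A_i\cap C_j(U)$ is non-empty and
the oscillation of $f_i$ on it lies in $[t_i/2,t_i]$. For at least $2q-k$ indices $j$,
it equals $t_i$ for all $i$.
\end{theorem}
\begin{proof}
There is a power of $2$ in $(k/2,k]$, so $k-q<q$. By Theorem \ref{thm:prime}, there is
a balanced partition into $q$ cells. Let $t_i$ be the common oscillation of $f_i$.
Choose $k-q$ of the cells. For each chosen cell $C$, apply Theorem \ref{thm:two} to
the non-empty compact convex sets $A_i\cap C$, and replace $C$ by
$C\cap H^+_{\bm u}$ and $C\cap H^-_{\bm u}$. These two cells are separated by $\bm u$
and inherit the other half-spaces of $C$, so we obtain a point of $P_k$. The two new
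pieces of $A_i$ have the same oscillation $s\le t_i$. They have a common point,
because $A_i\cap C$ is connected. Hence $t_i\le2s$.
\end{proof}

\end{document}
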